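# Additive regression for repeated measures without joint covariate densities

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The known limiting variance for a component of an additive model with repeated measures rests on the assumption that pairs of covariate values from one subject have joint densities. This excludes equally spaced visits and lagged covariates. We construct an estimator that is asymptotically normal at rate $n^{-2/5}$, with the design-independent local linear bias, when the only conditions on the design are bounded marginal densities and stable identifiability. Efficiency is measured under normal errors and at a fixed smoothing bias. The known variance is the efficiency bound at almost every point, for every error covariance, if and only if no pair of covariate values falls with positive probability in a planar set of finite length. When all such mass lies on countably many smooth curves, the bound is given almost everywhere by a diagonal entry of the inverse of a matrix indexed by the points that the curves connect. The estimator then attains the bound, without knowledge of the curves, if its working covariance is correct and a tuning constant grows slowly enough. The bound can exceed the known variance by an arbitrarily large factor, and the oracle variance can be unattainable.

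*Some key words:* Additive model; Efficiency bound; Hausdorff measure; Oracle property; Repeated measures; Singular design.

## 1. INTRODUCTION

This paper asks how precisely one component of an additive model can be estimated from repeated measures when the covariates of a subject need not have joint densities. We observe independent and identically distributed pairs $(Y_i,X_i)$, $i=1,\dots,n$, with $Y_i\in\mathbb R^J$ and $X_i=(X_{idj})\in[0,1]^{D\times J}$, such that

$$
Y_{ij}=m_0+\sum_{d=1}^D m_d(X_{idj})+\epsilon_{ij},\qquad E(\epsilon_i\mid X_i)=0,\qquad \operatorname{cov}(\epsilon_i\mid X_i)=\Sigma_0 . \tag{1}
$$

The numbers $J$ of visits and $D$ of covariates are fixed. We normalize by $\int_0^1m_d=0$; other normalizations shift $m_d$ by a constant.

For $D=1$, Lin & Carroll (2000) found that a direct use of $\Sigma_0$ in kernel estimating equations does not help, and Wang (2003) showed how to profit from it. Carroll et al. (2009) treated general $D$ by extending the smooth backfitting of Mammen et al. (1999). With kernel $K$, bandwidth $h$ and the correct working covariance, their estimator of $m_d(x)$ is asymptotically normal with variance $(nh)^{-1}$ times

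$$
v_{\rm cl}(d,x)=R_K\Big\{\sum_{j=1}^J b_{jj}\,p_j^d(x)\Big\}^{-1}. \tag{2}
$$

Here $R_K=\int K^2$, $(b_{jk})=\Sigma_0^{-1}$, and $p^d_j$ is the density of $X_{1dj}$. We call (2) the classical variance. It is also the variance obtained when the other components are known, which is the oracle property.

Carroll et al. (2009) assume that any two distinct entries of $X_1$ have a smooth joint density, bounded away from zero and infinity. Conditions of this kind persist in later work. Cheng et al. (2014) assume bounded pairwise densities in partially linear additive models. Ma (2012) allows growing clusters and obtains a normal limit standardized by a sandwich variance, assuming bounded joint densities for values of different covariates. For $J=1$, the oracle results of Wahl (2014) and Jirak et al. (2026) use the fact that the components interact through Hilbert–Schmidt operators. One singular case has received attention, that of exactly repeated values. It is allowed for $D=1$ by Chen & Jin (2005) and Chen et al. (2008), and is mentioned in Remark 5 of Carroll et al. (2009).

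Longitudinal designs are often singular in other ways. If visits are a fixed time apart, then age at one visit determines age at every other. If the model contains an exposure and its lag, then one covariate at one visit equals another covariate at the next. The interaction operators are then not compact, and we show that (2) is in general no longer the right answer.

We drop the assumption of joint densities. Theorem 1 gives asymptotic normality, with the local linear bias, under bounded marginal densities and stable identifiability. Theorem 2 evaluates the limiting variance at almost every point, under a condition that covers the designs just mentioned. It reduces to the variance of Carroll et al. (2009) in their setting. Theorem 3 gives a matching minimax bound under normal errors, among all estimators of the same kernel average of $m_d$. Theorem 4 and its corollary give a necessary and sufficient condition for (2) to be that bound almost everywhere.

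## 2. ESTIMATOR

### 2.1. Notation and definitions

Let $\mathcal Z=\{1,\dots,D\}\times[0,1]$. We picture it as $D$ separated copies of the unit interval on the real line, with Lebesgue measure, and put $Z_{dj}=(d,X_{1dj})$. An element $f$ of $L_2(\mathcal Z)$ is a tuple $(f_1,\dots,f_D)$. The inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $f[X_i]\in\mathbb R^J$ have entries $\sum_df_d(X_{idj})$.

Let $\mathcal H=\{f:\int f_1=\dots=\int f_D\}$, with orthogonal projection $P$. Since $f-Pf$ consists of constants that sum to zero, $(Pf)[X_i]=f[X_i]$. The tuple $m$ with components $m_d+m_0/D$ lies in $\mathcal H$, and $Y_i=m[X_i]+\epsilon_i$.

For a symmetric $J\times J$ matrix $W=(w_{jk})$, define

$$
a_W(f,g)=E\big(f[X_1]^{\rm T}Wg[X_1]\big),\qquad \hat a_W(f,g)=n^{-1}\sum_{i=1}^nf[X_i]^{\rm T}Wg[X_i].
$$

For tuples of functions with Lipschitz derivatives, put $|f|_*=\max_d\max(\|f_d\|_\infty,\|f_d''\|_\infty)$. Let $\mathcal F(B)=\{f\in\mathcal H:|f|_*\le B\}$.

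Fix $z=(d,x)$ with $0<x<1$, and a bandwidth $h=h_d$. Write $K_h(u)=h^{-1}K(u/h)$. Let $\psi\in\mathcal H$ equal $h^{1/2}\{K_h(\cdot-x)-1\}$ on the $d$th copy and zero elsewhere, and put $\theta(f)=h^{-1/2}\langle\psi,f\rangle$. As $h\to0$,

$$
\theta(m)=\int K_h(u-x)m_d(u)\,du=m_d(x)+\beta_d(x)+o(h^2), \tag{3}
$$

where $\beta_d(x)=\tfrac12h^2m_d''(x)\int u^2K(u)\,du$ is the local linear bias.

### 2.2. Construction

We estimate $\theta(m)$ by a weighted sum of the responses. Let $\hat\Sigma$ be a positive definite working covariance, which may depend on the data, and put $\hat W=\hat\Sigma^{-1}$. For a tuning constant $M\ge1$, let $\mathcal G_M=\mathcal F(Mh^{-5/2})$. Define

$$
\hat g_W\in\operatorname*{arg\,max}_{g\in\mathcal G_M}\ \{2\langle\psi,g\rangle-\hat a_W(g,g)\},\qquad
\hat m_d(x)=\frac1{nh^{1/2}}\sum_{i=1}^n\hat g_{\hat W}[X_i]^{\rm T}\hat WY_i . \tag{4}
$$

The set $\mathcal G_M$ is convex and compact in the supremum norm, so a maximizer exists. The vectors $\hat g_W[X_i]$ are unique, because the criterion is strictly concave in them.

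These are minimax linear weights in the sense of Donoho (1994); see also Armstrong & Kolesár (2018) and Hirshberg & Wager (2021). The idea of obtaining the univariate bias by estimating a smoothed component almost without bias comes from Horowitz et al. (2006) and Gregory et al. (2021). Our contribution is the distribution and efficiency theory for singular designs.

### 2.3. Implementation

Problem (4) is a convex program whose inputs are the observed covariates and $\hat W$. It uses no density estimate and no information on how the covariates are related. Given an estimator $\hat\Sigma_0$ of $\Sigma_0$, the standard error is $(nh)^{-1/2}\hat\sigma$, where

$$
\hat\sigma^2=\hat a_{\hat W\hat\Sigma_0\hat W}(\hat g_{\hat W},\hat g_{\hat W}).
$$

One consistent choice of $\hat\Sigma_0$ is the residual covariance of a pooled least squares fit by additive step functions, with $\lceil n^{1/3}\rceil$ equal steps per covariate. Given the covariates, that fit has average squared bias and average variance $O(n^{-2/3})$ at the design points, whatever the design.

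## 3. ASYMPTOTIC PROPERTIES

### 3.1. Links and orbits

Assumptions A1–A5 are listed in Appendix A.1. The only one that concerns the design is A1, which asks for bounded marginal densities and for $a_I(f,f)\ge c\|f\|^2$ on $\mathcal H$. To evaluate the variance we need a description of the singular part of the design.

Let $\nu_W=\sum_{d,s,j,k}w_{jk}\,\mathrm{law}(Z_{dj},Z_{sk})$. This is a symmetric signed measure on $\mathcal Z^2$, and

$$
a_W(f,g)=\iint f(u)g(u')\,\nu_W(du,du').
$$

Let $\nu$ be the positive measure obtained when every $w_{jk}=1$.

A *link* is a $C^1$ diffeomorphism between open subintervals of $\mathcal Z$. Fix a countable family $\Phi$ of links that contains the identity on the interior of each copy and is closed under inversion and composition. Let $\Gamma$ be the union of their graphs. The *orbit* of $z$ is the countable set $O(z)=\{\phi(z):\phi\in\Phi\}$.

For $y=\phi(z)$, put $r_y=|\phi'(z)|$. This is unambiguous for almost every $z$, since two links agree with different derivatives only at isolated points. For $y=(d,u)$ and $y'=(s,u')$ in $O(z)$, define

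$$
\omega_W(y,y')=\sum_{j,k}w_{jk}\,p_j^d(u)\operatorname{pr}(X_{1sk}=u'\mid X_{1dj}=u),\qquad
A_W(y,y')=\Big(\frac{r_y}{r_{y'}}\Big)^{1/2}\omega_W(y,y'). \tag{5}
$$

Operators on orbits of this kind are familiar in ergodic theory (Feldman & Moore, 1977). Lemma 4 shows that, under A1 and for almost every $z$, $A_W$ is a bounded symmetric operator on $\ell_2\{O(z)\}$. It has a bounded inverse if $W$ is positive definite. With $W=\Sigma^{-1}$ and $W_0=\Sigma_0^{-1}$, put

$$
v^\Sigma(z)=R_K\,\big(A_W^{-1}A_{W\Sigma_0W}A_W^{-1}\big)(z,z),\qquad v_0(z)=v^{\Sigma_0}(z)=R_K\,A_{W_0}^{-1}(z,z). \tag{6}
$$

By *length* we mean one-dimensional Hausdorff measure. Some results use one of the following conditions.

*Condition* B1. We have $\nu(S\setminus\Gamma)=0$ for every Borel set $S$ of finite length.

*Condition* B2. For all $d,j,s,k$, almost surely, the conditional law of $Z_{sk}$ given $Z_{dj}$ has no atom outside $O(Z_{dj})$.

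Condition B2 implies B1, because a set of finite length meets almost every vertical line in a finite set (Mattila, 1995, Theorem 7.7).

Under A1, Condition B2 holds for a suitable $\Phi$ whenever each pair law is a mixture of an absolutely continuous law and a law on countably many $C^1$ curves. Indeed, by Sard's theorem, the points at which either coordinate of a curve has zero derivative carry no mass, and the rest of the curve is a countable union of graphs of links. For the same reason, B1 holds for a suitable $\Phi$ whenever all the mass on sets of finite length lies on countably many $C^1$ curves.

### 3.2. Main results

**THEOREM 1 (Asymptotic distribution without joint densities).** *Let Assumptions A1–A5 hold. Suppose that $\hat\Sigma\to\Sigma$ and $\hat\Sigma_0\to\Sigma_0$ in probability, where $\Sigma$ is positive definite. Then, for every $d$ and every $x\in(0,1)$,*

$$
(nh)^{1/2}\,\{\hat m_d(x)-m_d(x)-\beta_d(x)\}/\hat\sigma\to N(0,1)
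$$

*in distribution. Moreover, $\operatorname{pr}(c\le\hat\sigma\le C)\to1$ for some constants $0<c<C<\infty$.*

Thus neither the rate nor the bias depends on the existence of joint densities. The variance does, as the next theorem shows.

**THEOREM 2 (Limiting variance).** *Let the conditions of Theorem 1 hold.*

*(i) Under B1, for every $z$ outside a null set there is a sequence $\bar M_n\to\infty$, depending on $z$ and the design, such that $\hat\sigma^2\to v^\Sigma(z)$ in probability whenever $M_n\le\bar M_n$. Under B2 the restriction $M_n\le\bar M_n$ is not needed.*

*(ii) If (i) applies to points $z_d=(d,x_d)$, $d=1,\dots,D$, that lie in distinct orbits, then*

$$
\big[(nh_d)^{1/2}\{\hat m_d(x_d)-m_d(x_d)-\beta_d(x_d)\}\big]_{d=1}^D\to N\big[0,\operatorname{diag}\{v^\Sigma(z_1),\dots,v^\Sigma(z_D)\}\big].
$$

*(iii) Suppose that any two distinct entries of $X_1$ have a bounded joint density and that the $p_j^d$ are continuous. Take $\Phi$ to consist of the identities. Then (i) and (ii) hold at all interior points, without the restriction on $M_n$, and*

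$$
v^\Sigma(d,x)=R_K\sum_j(\Sigma^{-1}\Sigma_0\Sigma^{-1})_{jj}\,p_j^d(x)\Big\{\sum_j(\Sigma^{-1})_{jj}\,p_j^d(x)\Big\}^{-2}.
$$

Part (iii) is the limit law that Carroll et al. (2009, Theorems 1 and 2) obtain for their local linear estimator.

A variance bound is meaningful only at a given bias. We fix the bias by taking the kernel average (3) as the estimand. Suppose that $Y_i=f[X_i]+\epsilon_i$, with $\epsilon_i\sim N(0,\Sigma_0)$ independent of $X_i$. Let

$$
\mathcal R_n(B)=\inf_{T}\sup_{f\in\mathcal F(B)}nh\,E_f\{T-\theta(f)\}^2 .
$$

The infimum is over all estimators, which may use $\Sigma_0$ and the law of $X_1$. Define

$$
V^-(z)=\lim_{B\to\infty}\liminf_{n\to\infty}\mathcal R_n(B),\qquad V^+(z)=\lim_{B\to\infty}\limsup_{n\to\infty}\mathcal R_n(B).
$$

When these agree, we call their common value the efficiency bound. Put

$$
Q(g)=2\langle\psi,g\rangle-a_{W_0}(g,g),\qquad V_n(M)=\max_{g\in\mathcal G_M}Q(g).
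$$

**THEOREM 3 (Efficiency bound).** *Let A1 and A4 hold, and let $n^{1/5}h$ have a finite positive limit.*

*(i) At every interior point $z$,*

$$
V^-(z)=\lim_{M\to\infty}\liminf_{n\to\infty}V_n(M),\qquad V^+(z)=\lim_{M\to\infty}\limsup_{n\to\infty}V_n(M).
$$

*(ii) For almost every $z$, we have $V^-(z)\ge v_0(z)$. Also $v^\Sigma(z)\ge v_0(z)$ for every positive definite $\Sigma$, with equality if $\Sigma$ is proportional to $\Sigma_0$.*

*(iii) Under B1, $V^-(z)=V^+(z)=v_0(z)$ for almost every $z$.*

The last theorem says exactly when the bound at $z$ is determined by the information at $z$ alone. It needs neither B1 nor B2. Let $\nu^\circ$ be the restriction of $\nu_{W_0}$ to $\{(y,y'):y\ne y'\}$, and let $|\nu^\circ|$ be its total variation measure. For $z=(d,x)$, let

$$
\omega(z)=\sum_{j,k}b_{jk}\,p_j^d(x)\operatorname{pr}(X_{1dk}=x\mid X_{1dj}=x).
$$

**THEOREM 4 (A necessary and sufficient condition).** *Under the conditions of Theorem 3, $\omega(z)>0$ and $V^-(z)\ge R_K/\omega(z)$ for almost every $z$. For a Borel set $U\subset\mathcal Z$, the following are equivalent:*

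*(a) $V^+(z)=R_K/\omega(z)$ for almost every $z\in U$;*

*(b) $|\nu^\circ|(S)=0$ for every Borel set $S\subset U\times\mathcal Z$ of finite length.*

**COROLLARY 1.** *Under the same conditions, the classical variance (2) is the efficiency bound almost everywhere on $\mathcal Z$, for every positive definite $\Sigma_0$, if and only if*

$$
\operatorname{pr}\{(X_{1dj},X_{1sk})\in S\}=0
$$

*for all $(d,j)\ne(s,k)$ and all planar Borel sets $S$ of finite length.*

*Remark* 1. Under B1, Theorem 3 also decides the oracle property. If the other components are known, we apply it with $D=1$, using the links in $\Phi$ from the $d$th copy to itself. The full bound is the maximum of the strictly concave function $R_K(2\xi_z-\xi^{\rm T}A_{W_0}\xi)$ over $\ell_2\{O(z)\}$. The oracle bound is its maximum over vectors supported on the $d$th copy. Hence, for almost every $z$, the two agree if and only if column $z$ of $A_{W_0}^{-1}$ vanishes off that copy.

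*Remark* 2. Theorems 1 and 2 need no rate of convergence for $\hat\Sigma$ and no sample splitting. The moment condition is that of Carroll et al. (2009).

*Remark* 3. Theorems 1 and 2 concern the estimator (4). We make no claim about smooth backfitting under singular designs, and we do not treat the intercept. If B1 fails for every $\Phi$, then Theorems 1, 3(i), 3(ii) and 4 still apply, but we have no closed form for the bound.

## 4. EXAMPLES

*Example* 1 (Repeated values). Suppose that A1 holds and that the pair laws are absolutely continuous apart from ties $X_{1dj}=X_{1dk}$. Then B2 holds with the identities alone, and $v_0(z)=R_K/\omega(z)$. For a baseline covariate with density $p^d$, this is $R_K/\{p^d(x)\sum_{j,k}b_{jk}\}$. A single estimator thus covers baseline covariates, time-varying covariates and covariates that change at only some visits.

*Example* 2 (Equally spaced visits). Let $D=1$, and let the covariate at visit $j$ be $T+(j-1)\Delta$. The links are translations, $r_y=1$, and B2 holds.

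First take $\Delta=1/J$ and $T$ uniform on $[0,1/J]$. Almost every orbit has $J$ points, and $A_W=JW$. For $x$ in the $j$th subinterval, $v^\Sigma=R_K(\Sigma_0)_{jj}/J$ for every $\Sigma$. The correlation therefore brings no gain, although (2) equals $R_K/(Jb_{jj})$.

Next let the covariate be seasonal, with $T$ uniform on $[0,1]$, addition modulo one and $\Delta$ irrational. Almost every orbit is a copy of the integers, and $A_W$ is a convolution operator. With $s(\vartheta)=\sum_{j,k}b_{jk}\cos\{(j-k)\vartheta\}$,

$$
v_0=\frac{R_K}{2\pi}\int_0^{2\pi}\frac{d\vartheta}{s(\vartheta)},\qquad v_{\rm cl}=R_K\Big\{\frac1{2\pi}\int_0^{2\pi}s(\vartheta)\,d\vartheta\Big\}^{-1}.
$$

For $J=2$, unit error variances and correlation $\rho$, we obtain

$$
v_{\rm cl}=\tfrac12R_K(1-\rho^2),\qquad v_0=\tfrac12R_K(1-\rho^2)^{1/2},\qquad v^I=\tfrac12R_K .
$$

The bound is the geometric mean of the classical and working independence variances, and $v_0/v_{\rm cl}\to\infty$ as $|\rho|\to1$.

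*Example* 3 (A lagged covariate). Let $D=J=2$, and let $T_0,T_1,T_2$ be independent and uniform on $[0,1]$. The first covariate takes the values $(T_1,T_2)$ at the two visits, and the second takes the values $(T_0,T_1)$. Then A1 and B2 hold, with orbits $\{(1,x),(2,x)\}$. For unit variances and correlation $\rho$,

$$
A_{W_0}=\frac1{1-\rho^2}\begin{pmatrix}2&-\rho\\-\rho&2\end{pmatrix},\qquad v_0=R_K\,\frac{2(1-\rho^2)}{4-\rho^2}.
$$

The oracle bound is $R_K(1-\rho^2)/2$, which is strictly smaller whenever $\rho\neq0$. The oracle variance is unattainable even though the two covariates are independent at each visit.

*Example* 4 (Length rather than determinism). Let $D=1$ and $J=2$, with the first covariate value uniform. If the second value is formed from the even-numbered binary digits of the first, then each dyadic square of side $2^{-l}$ has probability at most $2^{-3l/2}$. No set of finite length is charged, so (2) is the bound almost everywhere, although one value determines the other.

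Suppose instead that the second value is obtained by applying a fixed nontrivial permutation of $\{0,1,2,3\}$ to each base-four digit of the first. For every $l$ the pair lies in $4^l$ squares of side $4^{-l}$, and hence in a set of finite length. Ties have probability zero. If the errors are correlated, Theorem 4 gives $V^+>v_{\rm cl}$ on a set of positive measure.

## APPENDIX

### A.1. Assumptions

*Assumption* A1. Each $X_{1dj}$ has a bounded density $p^d_j$. There is $c>0$ such that $a_I(f,f)\ge c\|f\|^2$ for all $f\in\mathcal H$.

*Assumption* A2. Model (1) holds with $\Sigma_0$ positive definite, and $E|\epsilon_1|^\alpha<\infty$ for some $\alpha>5/2$.

*Assumption* A3. Each $m_d$ has two continuous derivatives on $[0,1]$.

*Assumption* A4. The kernel $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$, and $K(0)>0$.

*Assumption* A5. Each $n^{1/5}h_d$ has a finite positive limit, and $M=M_n\to\infty$ with $M_n=O(\log n)$.

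For $D=1$, the inequality in A1 says only that $\sum_jp_j^1$ is bounded away from zero. Under the density assumption of Carroll et al. (2009), $a_I$ is a positive invertible multiplication plus a compact operator. The inequality is then equivalent to identifiability of the components.

Below, $c$ and $C$ are positive constants that do not depend on $n$, $M$, $B$ or the tolerance $\eta$. We write $|W|$ for the operator norm and $\|f\|_n^2=\hat a_I(f,f)$. Bounded marginals give $|a_W(f,g)|\le C|W|\,\|f\|\,\|g\|$.

On an interval $I$ of length $t$ we use the inequality

$$
\sup_I|f|\le C\big(t^{-1/2}\|f\|_{L_2(I)}+\|f\|_{L_2(I)}^{4/5}\|f''\|_\infty^{1/5}\big). \tag{7}
$$

To prove it, compare $f$ with a tangent line on a subinterval of length $s\le t$. This gives the bound $C(s^{-1/2}\|f\|_{L_2(I)}+s^2\|f''\|_\infty)$, which we minimize over $s$.

### A.2. Properties of the weights

**LEMMA 1.** *There are $\varrho_n\to0$ and events $\mathcal E_n$, determined by the covariates, with $\operatorname{pr}(\mathcal E_n^c)\le\exp(-cn^{1/6})$, on which*

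$$
|\hat a_W(f,g)-a_W(f,g)|\le\varrho_n|W|(1+\|f\|)(1+\|g\|)
$$

*for all symmetric $W$ and all $f,g\in\mathcal F(n^{1/2}\log^2n)$.*

*Proof.* Let $N=\lceil n^{1/3}\rceil$, and let $\bar f$ be the piecewise linear interpolant of $f$ on the grid of mesh $1/N$. Then $\|f-\bar f\|_\infty\le N^{-2}n^{1/2}\log^2n\to0$.

Expand $\bar f$ in the hat functions multiplied by $N^{1/2}$. Its coefficient vector has norm at most $C\|\bar f\|$. The $j$th entry of $\bar f[X_i]$ is the scalar product of this vector with a vector $F_{ij}$ of norm at most $CN^{1/2}$. Let $\Delta_n$ be the sum over $j,k$ of the Frobenius norms of $n^{-1}\sum_iF_{ij}F_{ik}^{\rm T}-E(F_{1j}F_{1k}^{\rm T})$.

Then $E\Delta_n\le CNn^{-1/2}$, and changing one subject changes $\Delta_n$ by at most $CN/n$. By the bounded differences inequality, $\mathcal E_n=\{\Delta_n\le E\Delta_n+n^{-1/12}\}$ has the stated probability. On this event the claim holds for $\bar f,\bar g$, and $\|\bar f\|_n\le C\|\bar f\|$. The Cauchy–Schwarz inequality transfers the claim to $f,g$. ∎

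Put $L_W(f)=\langle\psi,f\rangle-\hat a_W(\hat g_W,f)$. The first-order condition for (4) is

$$
L_W(f-\hat g_W)\le0\qquad(f\in\mathcal G_M). \tag{8}
$$

Since $\mathcal G_M$ is symmetric, rescaling gives

$$
|L_W(f)|\le M^{-1}h^{5/2}\,|f|_*\,L_W(\hat g_W)\qquad(f\in\mathcal H,\ |f|_*<\infty), \tag{9}
$$

where $0\le L_W(\hat g_W)\le\langle\psi,\hat g_W\rangle$.

**LEMMA 2.** *Let $V,W$ range over a compact set of positive definite matrices, and let $1\le M=O(\log n)$. For large $n$, on $\mathcal E_n$:*

*(a) $\|\hat g_W\|+\|\hat g_W\|_n\le C$ and $\|\hat g_W\|_\infty\le CM^{1/5}h^{-1/2}$;*

*(b) $\|\hat g_V-\hat g_W\|_n\le C|V-W|$;*

*(c) $\|\hat g_W\|_n\ge c$ if $M$ exceeds a fixed constant.*

*Proof.* (a) The maximum in (4) is nonnegative, so $\hat a_W(\hat g_W,\hat g_W)\le C\|\hat g_W\|$. Lemma 1 and A1 give the first bound, and (7) gives the second.

(b) Put $f=\hat g_V-\hat g_W$. Adding (8) for $W$ at $\hat g_V$ to (8) for $V$ at $\hat g_W$ gives

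$$
\hat a_W(f,f)\le\hat a_{W-V}(\hat g_V,f)\le C|V-W|\,\|f\|_n .
$$

(c) Take a smooth $\tilde K$, supported in $[-1,1]$, with $\int K\tilde K>0$. Let $\tilde e=h^{-1/2}\tilde K\{(\cdot-z)/h\}$. For a small fixed $\tau>0$ and large $M$, the function $\tau P\tilde e$ lies in $\mathcal G_M$ and has criterion value at least $c$. Hence $2\langle\psi,\hat g_W\rangle\ge c$, so $\|\hat g_W\|$ is bounded away from zero. Now apply Lemma 1 and A1. ∎

### A.3. Proof of Theorem 1

Let $W=\Sigma^{-1}$ and $\Omega=W\Sigma_0W$. Put $\zeta_i(V)=n^{-1/2}V\hat g_V[X_i]$ and $\Xi(V)=\sum_i\zeta_i(V)^{\rm T}\epsilon_i$. Then

$$
(nh)^{1/2}\{\hat m_d(x)-\theta(m)\}=\Xi(\hat W)-n^{1/2}L_{\hat W}(m).
$$

The last term is $O_p(1/M_n)$, by (9), Lemma 2(a) and $nh^5=O(1)$.

We work conditionally on covariates in $\mathcal E_n$. For $V,V'$ near $W$, Lemma 2 gives

$$
\max_i|\zeta_i(V)|\le\gamma_n=CM_n^{1/5}(nh)^{-1/2},\qquad\sum_i|\zeta_i(V)-\zeta_i(V')|^2\le C|V-V'|^2. \tag{10}
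$$

Since $\alpha>5/2$, the number $\kappa_n=n^{1/\alpha}\gamma_n$ is $O(n^{-c})$.

We first show that $\Xi(\hat W)-\Xi(W)=o_p(1)$. Choose $\delta_n\to0$, with $\delta_n\ge1/n$, such that $\hat W$ lies in $\mathcal W_n=\{V:|V-W|\le\delta_n\}$ with probability tending to one. Let $\epsilon_i'$ be $\epsilon_i1(|\epsilon_i|\le n^{1/\alpha})$ minus its conditional mean, and define $\Xi'$ with $\epsilon_i'$ in place of $\epsilon_i$. With probability tending to one no error is truncated. The centring changes $\Xi$ by at most

$$
\gamma_n\sum_iE\{|\epsilon_i|1(|\epsilon_i|>n^{1/\alpha})\mid X_i\}=O_p(\kappa_n).
$$

It therefore suffices to treat $\Xi'$.

The conditional covariance of $\epsilon_i'$ is at most $\Sigma_0$. Rosenthal's inequality and (10) give, for $p\ge2$,

$$
E\{|\Xi'(V)-\Xi'(V')|^p\mid X_1,\dots,X_n\}\le C_p\big(|V-V'|^p+\kappa_n^{p-2}|V-V'|^2\big).
$$

Let $q=J(J+1)/2$. Choose $p\ge q+1$ so large that $\kappa_n^{p-2}=O(n^{-q})$. If $2^{-l}\ge1/(2n)$ and $|V-V'|\le2^{1-l}$, the right side is at most $C2^{-l(q+1)}$.

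The set $\mathcal W_n$ has a $2^{-l}$-net with at most $C2^{lq}$ points. Join each point to a nearest point of the preceding net. The largest increment of $\Xi'$ along these joins has $L_p$ norm at most $C2^{-l/p}$. Start from the net $\{W\}$, at $2^{-l}$ of order $\delta_n$, and stop at $2^{-l}$ of order $1/n$. The sum of the bounds is $O(\delta_n^{1/p})$. By (10), the remaining increments are at most $Cn^{-1}(\sum_i|\epsilon_i'|^2)^{1/2}=o_p(1)$.

Together with (3), this proves

$$
(nh)^{1/2}\{\hat m_d(x)-m_d(x)-\beta_d(x)\}=\Xi(W)+o_p(1). \tag{11}
$$

Given the covariates, $\Xi(W)$ is a sum of independent centred variables with variance $\sigma_n^2=\hat a_\Omega(\hat g_W,\hat g_W)$. By Lemma 2, $c\le\sigma_n^2\le C$ and $\hat\sigma^2-\sigma_n^2=o_p(1)$. The Lyapunov sum is at most

$$
\gamma_n^\alpha\sum_iE(|\epsilon_i|^\alpha\mid X_i)=O_p(\kappa_n^\alpha).
$$

The conditional central limit theorem completes the proof. ∎

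### A.4. Local behaviour of the design

Let $B(w,t)$ be the open disc with centre $w$ and radius $t$. For a finite Borel measure $\lambda$ on the plane, put $\Theta(w)=\limsup_{t\to0}\lambda\{B(w,t)\}/(2t)$. We use three standard facts (Mattila, 1995, Theorem 6.9 and Corollary 2.14).

- (F1) For each $\delta>0$, the set $\{\Theta\ge\delta\}$ has finite length.
- (F2) If $S$ has finite length, then $\lambda(S\cap\{\Theta=0\})=0$.
- (F3) For any Borel set $S$ and $\lambda$-almost every $w\in S$, we have $\lambda\{B(w,t)\setminus S\}=o[\lambda\{B(w,t)\}]$ as $t\to0$.

Write $I_t(y)=[y-t,y+t]$ and $e_{y,t}(u)=t^{-1/2}K\{(u-y)/t\}$.

**LEMMA 3.** *Let $\lambda$ be a positive measure on $\mathcal Z^2$ whose marginals have bounded densities. Define*

$$
\chi(y,t)=t^{-1}\sup_{y'}\lambda\{I_t(y)\times I_t(y')\},\qquad\Lambda(y,t,f)=\iint e_{y,t}(u)\,|f(u')|\,\lambda(du,du').
$$

*(a) If Borel sets $S_l$ decrease to a $\lambda$-null set, then for almost every $y$,*

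$$
\lim_{l\to\infty}\limsup_{t\to0}t^{-1}\lambda[S_l\cap\{I_t(y)\times\mathcal Z\}]=0 .
$$

*(b) If $U$ is Borel and $\lambda$ vanishes on all Borel subsets of $U\times\mathcal Z$ of finite length, then $\chi(y,t)\to0$ as $t\to0$, for almost every $y\in U$.*

*(c) Let $t=rh$ with $r>0$ fixed. If $M\ge1$, $f\in\mathcal G_M$ and $\|f\|\le1$, then $\Lambda(y,t,f)\le C_rM^{1/5}\chi(y,t)^{2/5}$ for small $h$.*

*(d) Suppose that $\lambda$ is symmetric and that $\lambda(du,du')=du\,\lambda_u(du')$, with $\lambda_u$ atomless for almost every $u$. Then $\sup_{\|f\|\le1}\Lambda(y,t,f)\to0$ as $t\to0$, for almost every $y$.*

*Proof.* (a) The first marginal of $\lambda$ restricted to $S_l$ has a density. These densities decrease, and their integrals tend to zero, so they tend to zero almost everywhere. Apply Lebesgue's differentiation theorem to each of them.

(b) Fix $\delta>0$. Let $S_l$ consist of the $w\in U\times\mathcal Z$ such that $\lambda\{B(w,t)\}>\delta t$ for some $t<1/l$. By (F1), $\bigcap_lS_l$ has finite length, so it is $\lambda$-null.

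Let $3t<1/l$. A square $I_t(y)\times I_t(y')$ that meets $(U\times\mathcal Z)\setminus S_l$ has mass at most $3\delta t$. Any other square lies in $S_l\cup(U^c\times\mathcal Z)$. Hence

$$
\chi(y,t)\le3\delta+t^{-1}\lambda[S_l\cap\{I_t(y)\times\mathcal Z\}]+Ct^{-1}\operatorname{Leb}\{I_t(y)\setminus U\}.
$$

Apply (a) at density points of $U$, and let $\delta\to0$ along a sequence.

(c) Partition $\mathcal Z$ into intervals $H_i$ with lengths between $t$ and $2t$. Put $\lambda_i=t^{-1}\lambda\{I_t(y)\times H_i\}$ and $s_i=\|f\|_{L_2(H_i)}$. Then $\lambda_i\le\chi(y,t)$, $\sum\lambda_i\le C$ and $\sum s_i^2\le1$. By (7), $\sup_{H_i}|f|\le C_rt^{-1/2}M^{1/5}s_i^{4/5}$. Hölder's inequality gives

$$
\Lambda\le C_rM^{1/5}\sum_i\lambda_is_i^{4/5}\le C_rM^{1/5}\Big(\sum_i\lambda_i^{5/3}\Big)^{3/5}\le C_rM^{1/5}\chi^{2/5}.
$$

(d) We argue as in Wiener's criterion for atoms. The measure $\tilde\lambda=\int\lambda_u\otimes\lambda_u\,du$ has bounded marginal densities and gives no mass to the diagonal. By symmetry and the Cauchy–Schwarz inequality,

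$$
\Lambda^2\le Ct^{-1}\int\lambda_u\{I_t(y)\}^2du=Ct^{-1}\tilde\lambda\{I_t(y)\times I_t(y)\}.
$$

Apply (a) to $\tilde\lambda$, with $S_l=\{|u-u'|\le1/l\}$. ∎

We now split $a_W(f,g)=\langle T_Wf,g\rangle+a_W^c(f,g)$, where the two terms are the integrals over $\Gamma$ and over its complement. Let $\nu^c$ be the restriction of $\nu$ to that complement. We have $|\nu_W|\le|W|\,\nu$.

For $y\in O(z)$, put $e_y=e_{y,r_yh}$. Any finite number of these functions have disjoint supports for small $h$, and $\|e_y\|^2=R_K$.

For $f_n\in L_2(\mathcal Z)$ and $\xi\in\ell_2\{O(z)\}$, write $f_n\approx\xi$ if, for each $\eta>0$, some finitely supported $\xi'$ satisfies

$$
\|\xi-\xi'\|\le\eta,\qquad\limsup_n\Big\|f_n-\sum_y\xi'_ye_y\Big\|\le\eta .
$$

This relation is linear. If $f_n\approx\xi$ and $g_n\approx\xi'$, then $\langle f_n,g_n\rangle\to R_K\xi^{\rm T}\xi'$. Also $\psi\approx1_z$, the unit vector at $z$.

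**LEMMA 4.** *Under A1 and A4, for almost every $z$, all symmetric $W$ and all $y,y'\in O(z)$:*

*(a) $T_We_y\approx A_W(y,\cdot)$;*

*(b) $a_W(e_y,e_{y'})\to R_KA_W(y,y')$;*

*(c) $A_W$ is symmetric and bounded, and it is bounded below by a positive multiple of the identity if $W$ is positive definite.*

*Proof.* By linearity, finitely many $W$ suffice for (a) and (b). We shall exclude countably many null sets of points $y$. Links preserve null sets, so for almost every $z$ the whole orbit avoids them.

(a) List $\Phi$ as $\phi_1,\phi_2,\dots$. Partition $\Gamma$ into Borel sets $\Gamma_l$, with $\Gamma_l$ contained in the graph of $\phi_l$. Put $\omega_l(u)=\omega_W\{u,\phi_l(u)\}$ if $(u,\phi_l(u))\in\Gamma_l$, and $\omega_l(u)=0$ otherwise. The part $T_l$ of $T_W$ that comes from $\Gamma_l$ satisfies

$$
\langle T_lf,g\rangle=\int\omega_l(u)f(u)g\{\phi_l(u)\}\,du,\qquad(T_lf)\{\phi_l(u)\}=\omega_l(u)f(u)/|\phi_l'(u)|.
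$$

We may assume that $y$ is a Lebesgue point of every bounded function $\omega_l$ and is not an endpoint of the domain of any link. If $y$ is outside the domain of $\phi_l$, then $T_le_y=0$ for small $h$. Otherwise let $y'=\phi_l(y)$, so that $r_{y'}=|\phi_l'(y)|\,r_y$. Replace $\omega_l$ by $\omega_l(y)$, and $\phi_l$ by its tangent at $y$. Since $K$ is symmetric and Lipschitz, we obtain

$$
\big\|T_le_y-\omega_l(y)(r_y/r_{y'})^{1/2}e_{y'}\big\|\to0 .
$$

For each $y'\in O(z)$ exactly one $l$ has $(y,y')\in\Gamma_l$, and for this $l$ the coefficient is $A_W(y,y')$.

Put $S_L=\bigcup_{l>L}\Gamma_l$ and $t=r_yh$. The Cauchy–Schwarz inequality gives

$$
\Big\|T_We_y-\sum_{l\le L}T_le_y\Big\|^2\le Ct^{-1}\nu[S_L\cap\{I_t(y)\times\mathcal Z\}].
$$

By Lemma 3(a), the upper limit of the right side tends to zero as $L\to\infty$. The partial sums are bounded in norm, so $A_W(y,\cdot)\in\ell_2$. This proves (a).

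(b) Let $y'=\phi(y)$, and put $S_l=\{(u,u'):u\in\operatorname{dom}\phi,\ |u'-\phi(u)|\le1/l\}$. These sets decrease to the graph of $\phi$, which is $\nu^c$-null. For each $l$ and small $h$,

$$
|a_W^c(e_y,e_{y'})|\le Ch^{-1}\nu^c[S_l\cap\{I_{r_yh}(y)\times\mathcal Z\}].
$$

Lemma 3(a) shows that the left side tends to zero. Now use (a).

(c) Let $f_n=\sum_y\xi_ye_y$, with $\xi$ finitely supported. Then $\|f_n\|^2\to R_K\|\xi\|^2$. Also $\|f_n-Pf_n\|\to0$, because $\int e_y=O(h^{1/2})$. By (b),

$$
a_W(Pf_n,Pf_n)=a_W(f_n,f_n)\to R_K\,\xi^{\rm T}A_W\xi .
$$

Symmetry follows from (b), and the two bounds follow from those for $a_W$. ∎

### A.5. Proof of Theorem 2

Fix $z$ as in Lemma 4 and a positive definite $W$. Put $\xi^*=A_W^{-1}1_z$. For $0<\eta<1$, choose a finitely supported $\xi$ with $\|\xi-\xi^*\|\le\eta$. Choose also a smooth $\tilde K$, supported in $[-1,1]$, within $\eta$ of $K$ in $L_2$.

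Define $\tilde e_y$ as $e_y$ but with $\tilde K$, and put $g^\eta=P\sum_y\xi_y\tilde e_y$. For small $h$, the function $g^\eta$ lies in $\mathcal G_{M(\eta)}$ for some constant $M(\eta)$, and $\|\sum_y\xi_y(\tilde e_y-e_y)\|\le C\eta$. By Lemma 4, for every fixed symmetric $V$,

$$
\langle\psi,g^\eta\rangle=R_K\xi^*_z+O(\eta)+o(1),\qquad a_V(g^\eta,g^\eta)=R_K\,\xi^{*\rm T}A_V\xi^*+O(\eta)+o(1). \tag{12}
$$

Call a sequence $M_n\ge1$ *admissible* for $W$ if

$$
\sup\{|a_W^c(e_y,f)|:f\in\mathcal G_{M_n},\ \|f\|\le1\}\to0\qquad\text{for every }y\in O(z).
$$

Under B2, every sequence is admissible for almost every $z$, by Lemma 3(d) with $\lambda=\nu^c$.

Under B1, Lemma 3(b) gives $\chi(y,r_yh)\to0$ for all $y\in O(z)$, for almost every $z$. The orbit is countable, so a diagonal argument yields $\bar M_n\to\infty$ with $\bar M_n\chi(y,r_yh)^2\to0$ for every $y\in O(z)$. By Lemma 3(c), every sequence that is eventually at most $\bar M_n$ is admissible. In particular, every constant sequence is admissible.

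Lemma 4 gives $\psi-T_W\sum_y\xi_ye_y\approx1_z-A_W\xi$, and the right side has norm at most $C\eta$. Hence, if $M_n$ is admissible,

$$
|\langle\psi,f\rangle-a_W(g^\eta,f)|\le C\eta\|f\|+o(1), \tag{13}
$$

uniformly over $f\in\mathcal G_{2M_n}$ in any $L_2$-bounded set.

(i) Take $W=\Sigma^{-1}$ and $f=\hat g_W-g^\eta$. For large $n$ we have $g^\eta\in\mathcal G_{M_n}$. On $\mathcal E_n$, (8) and Lemma 1 give $a_W(\hat g_W,f)\le\langle\psi,f\rangle+o(1)$. By A1 and (13),

$$
c\|f\|^2\le a_W(f,f)\le\langle\psi,f\rangle-a_W(g^\eta,f)+o(1)\le C\eta\|f\|+o(1).
$$

Thus $\|\hat g_W-g^\eta\|\le C\eta+o(1)$. By Lemma 1 and (12),

$$
\sigma_n^2=R_K\,\xi^{*\rm T}A_\Omega\xi^*+O(\eta)+o(1)=v^\Sigma(z)+O(\eta)+o(1).
$$

Since $\eta$ is arbitrary and $\hat\sigma^2-\sigma_n^2=o_p(1)$, part (i) follows.

(ii) By (11), the Lyapunov bound in Appendix A.3 and the Cramér–Wold device, it suffices to show that the conditional covariances tend to zero. By the proof of (i), each covariance equals, up to $O(\eta)+o(1)$, a finite linear combination of terms $a_\Omega(e_y,e_{y'})$. Here $y$ and $y'$ lie in different orbits, and each function is formed with its own bandwidth.

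Lemma 4(a) gives $\langle T_\Omega e_y,e_{y'}\rangle\to0$. The support of $e_{y'}$ is covered by boundedly many intervals of length $2r_yh$, so $|a_\Omega^c(e_y,e_{y'})|=O\{\chi(y,r_yh)\}\to0$.

(iii) Here $T_W$ is multiplication by the continuous function $\sum_jw_{jj}p_j^d$, and $\nu^c$ has a bounded density. Therefore $\chi(y,t)\le Ct$ and $\Lambda(y,t,f)\le Ct^{1/2}\|f\|$ at every interior point. The conclusions of Lemma 4 hold at every such point, and every sequence is admissible. Formula (6) reduces to the stated scalar expression. ∎

### A.6. Proof of Theorem 3

(i) Let $g$ attain $V_n(M)$. Since $Q(g)\ge0$, A1 gives $\|g\|\le C$ and $V_n(M)\le C$.

Consider the submodel $f=\tau n^{-1/2}g$ with $|\tau|\le\tau_n=B(nh^5)^{1/2}/M$. It lies in $\mathcal F(B)$. The sample has Fisher information $a_{W_0}(g,g)$ for $\tau$, and $(nh)^{1/2}\theta(f)=\tau\langle\psi,g\rangle$. The prior density $\tau_n^{-1}\cos^2\{\pi\tau/(2\tau_n)\}$ has information $\pi^2/\tau_n^2$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk for $\tau$ below by the reciprocal of the sum of the two informations. Hence

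$$
\mathcal R_n(B)\ge\frac{\langle\psi,g\rangle^2}{a_{W_0}(g,g)+\pi^2/\tau_n^2}\ge V_n(M)-\frac{\pi^2M^2}{B^2nh^5},
$$

where the last step uses $s^2/t\ge2s-t$. Letting $n$, $B$ and $M$ tend to infinity, in that order, gives both lower bounds.

For the upper bounds, use (4) with $\hat W=W_0$ and fixed $M$. Write $\hat g=\hat g_{W_0}$. The maximum in (4) is $\hat V=\hat a_{W_0}(\hat g,\hat g)+2L_{W_0}(\hat g)$. By (9), the conditional risk at $f\in\mathcal F(B)$, multiplied by $nh$, is

$$
\hat a_{W_0}(\hat g,\hat g)+nL_{W_0}(f)^2\le\hat V+nh^5B^2M^{-2}\hat V^2 .
$$

On $\mathcal E_n$, Lemmas 1 and 2 give $\hat V\le V_n(M)+o(1)$. Off $\mathcal E_n$ we have $\hat V\le CMh^{-5/2}$, so that event contributes $o(1)$ to the risk. Thus

$$
\mathcal R_n(B)\le V_n(M)+CB^2/M^2+o(1).
$$

Take $M=B^2$, and let $n$ and then $B$ tend to infinity.

(ii) With $W=V=W_0$, (12) gives $Q(g^\eta)=v_0(z)+O(\eta)+o(1)$. By (i), $V^-(z)\ge v_0(z)$.

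For $W=\Sigma^{-1}$ and $\Omega=W\Sigma_0W$, the Cauchy–Schwarz inequality gives $a_W(f,g)^2\le a_\Omega(f,f)\,a_{W_0}(g,g)$. By Lemma 4,

$$
(\xi^{\rm T}A_W\xi')^2\le(\xi^{\rm T}A_\Omega\xi)(\xi'^{\rm T}A_{W_0}\xi')
$$

for all $\xi,\xi'\in\ell_2\{O(z)\}$. Taking $\xi=A_W^{-1}1_z$ and $\xi'=A_{W_0}^{-1}1_z$ gives $v_0^2\le v^\Sigma v_0$. The case of equality follows from (6), since $A_W$ is linear in $W$.

(iii) Fix $\eta$ and $M\ge M(\eta)$, and let $g$ attain $V_n(M)$. The constant sequence $M$ is admissible. By concavity and (13),

$$
V_n(M)\le Q(g^\eta)+2\{\langle\psi,g-g^\eta\rangle-a_{W_0}(g^\eta,g-g^\eta)\}\le v_0(z)+C\eta+o(1).
$$

By (i), $V^+(z)\le v_0(z)$. This argument uses B1 only through the admissibility of constant sequences for $W_0$. ∎

### A.7. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem* 4. Let $\Phi$ consist of the identities. Then $A_{W_0}$ is the scalar $\omega(z)$, and $a^c_{W_0}$ is integration against $\nu^\circ$. The first assertion follows from Lemma 4(c) and Theorem 3(ii). Put $\lambda=|\nu^\circ|$.

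Suppose that (b) holds. By Lemma 3(b) and (c), constant sequences are admissible for $W_0$ at almost every $z\in U$. The proof of Theorem 3(iii) then gives (a).

Suppose that (b) fails. Let $s=d\nu^\circ/d\lambda$, with values $\pm1$. By (F2) and (F3), there is a set of positive $\lambda$-measure of interior points $w=(z,z')\in U\times\mathcal Z$, with $z\ne z'$, such that $\Theta(w)>0$ and

$$
\lambda[B(w,t)\cap\{s\ne s(w)\}]=o[\lambda\{B(w,t)\}]=o(t). \tag{14}
$$

The last equality uses the bounded marginals. The first marginal of $\lambda$ is absolutely continuous, so $w$ can be chosen with $z$ outside any prescribed null set. It therefore suffices to show that $V^+(z)>R_K/\omega(z)$ for such a $w$, when $z$ satisfies Lemma 4.

Choose $t_l\to0$ with $\lambda\{B(w,t_l)\}\ge ct_l$. Choose $\delta>0$ with $K\ge K(0)/2$ on $[-\delta,\delta]$. Since $n^{1/5}h$ has a positive limit, there are sample sizes $n_l\to\infty$ at which $t_l\le\delta h\le2t_l$.

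Put $e'=e_{z',h}$. Along $n_l$,

$$
\iint e_z(u)e'(u')\,\lambda(du,du')\ge\gamma
$$

for some $\gamma>0$. The integrand is $O(1/h)$ and is supported in $B(w,2h)$, which eventually misses the diagonal. By (14), $s(w)\,a_{W_0}(e_z,e')\ge\gamma-o(1)$.

For $\tau>0$, put $g=e_z/\omega(z)-\tau s(w)e'$. Since $\langle\psi,e'\rangle\to0$, Lemma 4(b) gives, along $n_l$,

$$
Q(g)\ge R_K/\omega(z)+2\tau\gamma/\omega(z)-C\tau^2-o(1).
$$

For small $\tau$, this exceeds $R_K/\omega(z)$ by a fixed amount. Replace $K$ in $g$ by a smooth function within $\eta$ of it in $L_2$, and apply $P$. This changes $Q(g)$ by $O(\eta)$ and gives an element of $\mathcal G_M$ for a fixed $M$. By Theorem 3(i), $V^+(z)>R_K/\omega(z)$. ∎

*Proof of Corollary* 1. Suppose that no pair of distinct entries charges a set of finite length. Then ties have probability zero, so $R_K/\omega=v_{\rm cl}$ almost everywhere. Condition (b) of Theorem 4 holds with $U=\mathcal Z$, and hence $V^-=V^+=v_{\rm cl}$ almost everywhere.

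Conversely, suppose that $V^+=v_{\rm cl}$ almost everywhere for every $\Sigma_0$. First take $b_{jj}=1$ and $b_{jk}=-1/J$ for $j\ne k$, which is a positive definite choice. If $X_{1dj}=X_{1dk}$ with positive probability for some $j\ne k$, then $V^+\ge R_K/\omega>v_{\rm cl}$ on a set of positive measure. So there are no such ties, and $R_K/\omega=v_{\rm cl}$ almost everywhere for every $\Sigma_0$.

Next take $b_{jj}=2$ and $b_{jk}=1$ for $j\ne k$. Then $\nu^\circ$ is a positive measure that dominates the law of $(Z_{dj},Z_{sk})$ whenever $(d,j)\ne(s,k)$. By Theorem 4, it vanishes on sets of finite length. ∎

## REFERENCES

ARMSTRONG, T. B. & KOLESÁR, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86**, 655–83.

CARROLL, R. J., MAITY, A., MAMMEN, E. & YU, K. (2009). Nonparametric additive regression for repeatedly measured data. *Biometrika* **96**, 383–98.

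CHEN, K., FAN, J. & JIN, Z. (2008). Design-adaptive minimax local linear regression for longitudinal/clustered data. *Statist. Sinica* **18**, 515–34.

CHEN, K. & JIN, Z. (2005). Local polynomial regression analysis of clustered data. *Biometrika* **92**, 59–74.

CHENG, G., ZHOU, L. & HUANG, J. Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. *Bernoulli* **20**, 141–63.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–70.

FELDMAN, J. & MOORE, C. C. (1977). Ergodic equivalence relations, cohomology, and von Neumann algebras. II. *Trans. Am. Math. Soc.* **234**, 325–59.

GILL, R. D. & LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

GREGORY, K., MAMMEN, E. & WAHL, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* **49**, 1514–36.

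HIRSHBERG, D. A. & WAGER, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206–27.

HOROWITZ, J., KLEMELÄ, J. & MAMMEN, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12**, 271–98.

JIRAK, M., MEISTER, A. & ROHDE, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

LIN, X. & CARROLL, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Am. Statist. Assoc.* **95**, 520–34.

MA, S. (2012). Two-step spline estimating equations for generalized additive partially linear models with large cluster sizes. *Ann. Statist.* **40**, 2943–72.

MAMMEN, E., LINTON, O. & NIELSEN, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27**, 1443–90.

MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge: Cambridge University Press.

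WAHL, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

WANG, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90**, 43–52.
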